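\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}^{(n)}}
\newcommand{\ot}{\otimes}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}

\title{Path Lengths in the Matrix Multiplication Flip Graph over $\mathbb{F}_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Medley, Gokul, Luu, and Manolios proved that flip and plus edges, without reduction edges, strongly connect the flip graph of $n\times n$ matrix multiplication over $\F_2$. We study how long the connecting paths must be, with no limit on intermediate ranks. For $n\ge3$ and every $r$ at least eight times the optimal rank, we show that some scheme of rank at most $r$ is $O(r)$ steps from an optimal scheme when reductions are allowed, yet needs $\Omega(rn^2/\log r)$ flips and pluses to reach rank $r/4$. No bound of this form that holds for all such $r$ has a larger exponent of $n$: using two-server private information retrieval, we join any two schemes of rank at most $r$ in $O(rn^{2+\delta})$ steps once $r$ is quasipolynomially large in $n$. For every $r$ we obtain $O(rn^{3.46})$. We also answer a question of Medley et al.: a generalized flip on $N$ summands can be replaced by $O(N^2/\log N)$ flips and pluses, and this is optimal for $n^{\Omega(1)}\le N\le n^2$. With generalized flips of any size as edges, $O(r+n^2\sqrt r)$ steps always suffice.
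\end{abstract}

\section{Introduction}\label{sec:introduction}

Flip graph search looks for fast matrix multiplication algorithms by rewriting a correct algorithm two summands at a time. Medley, Gokul, Luu, and Manolios~\cite{medley} showed that over $\F_2$ two kinds of edges, flips and pluses, lead from any scheme to any other, so the more expensive reduction edges can be left out. They also introduced generalized flips, which rewrite many summands at once, and asked whether these can always be realized by short paths of ordinary flips, and at what length.

Connectivity does not tell us how many steps a search needs, even a perfectly guided one. Let $D(n,r)$ be the largest flip-plus distance between two $n\times n$ schemes of rank at most $r$, and let $R(n)$ be the optimal rank. Counting the steps in the proof of~\cite{medley} gives $D(n,r)=O(rn^8)$. Routine savings bring this down to $O(rn^4)$, the cost of expanding two factors of every summand in a basis. One might expect this to be the true cost, up to logarithms. It is not, because unrelated summands can share the work.

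We prove four results.
\begin{enumerate}
\item For $n\ge3$ and $r\ge8R(n)$ we have $D(n,r)=\Omega(rn^2/\log r)$. The hard scheme has no short path to \emph{any} scheme of rank at most $r/4$, although reduction edges take it to an optimal scheme in $O(r)$ steps. Leaving out reductions can therefore lengthen the shortest descent by a factor of order $n^2/\log r$.

\item For every $\delta>0$ there is a $C$ with $D(n,r)=O(rn^{2+\delta})$ whenever $r\ge2^{(\log n)^C}$, so the exponent $2$ in the lower bound is attained. We also prove $D(n,r)=O(rn^{3.46})$ for all $r$, and $D(n,r)=O(rn^{3.28})$ for $r\ge n^3$.

\item Every generalized flip on $N$ summands is realized by $O(N^2/\log N)$ flips and pluses. This is optimal for $n^{\varepsilon}\le N\le n^2$, with $\varepsilon>0$ fixed. Flips alone achieve the same bound for generalized flips that delete as many summands as possible, but some other generalized flips are realized by no path of flips.

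\item If generalized flips of any size count as edges, any two schemes of rank at most $r$ are $O(r+n^2\sqrt r)$ steps apart. This is optimal for $r\ge n^4$.
\end{enumerate}

The first two results match only at ranks far above those met in practice. At the rank $r=n^3$ of the standard algorithm, they place the largest distance between $\Omega(n^5/\log n)$ and $O(n^{6.28})$. Generalized flips lower it to $O(n^{3.5})$.

Section~\ref{sec:preliminaries} fixes notation. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and Section~\ref{sec:generalized} treats generalized flips.

\section{Related Work}

Kauers and Moosbauer~\cite{kauers} defined the flip graph, with flip and reduction edges, and proved it weakly connected. They also computed distances in one component for $n=2$. Arai, Ichikawa, and Hukushima~\cite{arai} added plus transitions to obtain strong connectivity over $\F_2$. Medley et al.~\cite{medley} pointed out a gap in that argument and gave a proof without reductions, which has since been formalized~\cite{luu}. Koyfman~\cite{koyfman} extended connectivity to tensors of higher order by routing paths through the standard scheme, as we do in Section~\ref{sec:upper}. We know of no earlier asymptotic analysis of the lengths of these paths.

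Flips among summands with a common factor act as elementary column operations. Patel, Markov, and Hayes~\cite{pmh} showed that every matrix in $\mathrm{GL}_N(\F_2)$ is a product of $O(N^2/\log N)$ transvections, and that counting gives a matching lower bound. Our third result adapts their arguments to a setting where summands can vanish along the way and the rest of the scheme can help.

The algebraic ingredients of Section~\ref{sec:upper} come from private information retrieval~\cite{cgks} and communication complexity. Dividing a low-degree polynomial between two parties goes back to Babai, G\'al, Kimmel, and Lokam~\cite{bgkl} and Ambainis~\cite{ambainis}, and the finite-difference form appears in work of Henzinger and Ragavan~\cite{hr}. Lemma~\ref{lem:mv} is a variant of the protocol of Dvir and Gopi~\cite{dg}, built from the polynomials of Barrington, Beigel, and Rudich~\cite{bbr}. Taking logarithmically many copies, so that any two servers in a large set can decode, is an idea of Beimel and Stahl~\cite{bs}. Replacing many products by one product of sums plus corrections follows Pan's trilinear aggregation~\cite{pan}. Our contribution there is the reduction from short flip graph paths to such protocols.

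\section{Preliminaries}\label{sec:preliminaries}

We work over $\F_2$ with $n\ge2$, and logarithms have base two. Put $d=n^2$ and $V=\F_2^{n\times n}$, and let $e_1,\dots,e_d$ list the matrix units $E_{ij}$.

\subsection{The flip graph}

\begin{definition}[Schemes]
A \emph{scheme} is a multiset of nonzero tensors $a\ot b\ot c$, with $a,b,c\in V$, whose sum is $\M=\sum_{i,j,k}E_{ij}\ot E_{jk}\ot E_{ik}$. Its \emph{rank} is its size, and $R(n)$ is the least rank of a scheme. The $n^3$ summands in this formula form the \emph{standard scheme}. We call $a,b,c$ the $A$-, $B$-, and $C$-factors of a summand. A \emph{pair} is two identical summands.
\end{definition}

In each position the factors of a scheme span $V$ \cite[Lemma~4.4]{medley}. In particular $R(n)\ge d$.

\begin{definition}[Edges]
The following transformations are allowed under any permutation of the three positions. Zero summands are deleted after each one.

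\textbf{Flip.} Replace $a\ot b\ot c$ and $a\ot b'\ot c'$ by $a\ot b\ot(c+c')$ and $a\ot(b+b')\ot c'$.

\textbf{Plus.} Replace $a\ot b\ot c$ by $(a+u)\ot b\ot c$ and $u\ot b\ot c$, where the \emph{pivot} $u$ is the $A$-factor of another summand.

\textbf{Reduction.} Given summands $a\ot b_i\ot c_i$ for $i\in I$ and a further summand $a\ot b\ot c$ with $b=\sum_{i\in I}b_i$, delete the latter and add $c$ to each $c_i$.

\textbf{Generalized flip.} Given summands $a\ot b_i\ot c_i$ for $1\le i\le N$, let $B$ and $C$ be the $d\times N$ matrices with columns $b_i$ and $c_i$. Replace $(B,C)$ by $(BG,CG^{-\mathsf T})$ for some $G\in\mathrm{GL}_N(\F_2)$.
\end{definition}

Let $\dist(S,S')$ be the length of a shortest directed path of flips and pluses from $S$ to $S'$. For $r\ge R(n)$, let $D(n,r)$ be its maximum over schemes $S,S'$ of rank at most $r$. Define $D^*(n,r)$ in the same way with generalized flips also allowed. Intermediate schemes may have any rank. As in~\cite{medley}, schemes related by a symmetry of $\M$ are not identified.

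One flip merges two summands that agree in two positions, and in particular deletes a pair. Pairs are also cheap to create; compare \cite[Lemma~4.5]{medley} and~\cite{koyfman}.

\begin{lemma}\label{lem:pair}
If $a,b,c$ occur in a scheme as $A$-, $B$-, and $C$-factors, then a pair $a\ot b\ot c$ can be added with $O(1)$ flips and pluses. The same holds if one of the three is instead the sum of two distinct factors occurring in its position.
\end{lemma}

\begin{proof}
Let $x\ot y\ot z$ be a summand and let $u\ne x$ be an $A$-factor. A plus replaces the summand by $(x+u)\ot y\ot z$ and $u\ot y\ot z$. Apply a second plus to one of these, with the other supplying the pivot. This restores $x\ot y\ot z$ and leaves a pair $u\ot y\ot z$ or a pair $(x+u)\ot y\ot z$, as we choose. Now start from any summand different from $a\ot b\ot c$, change one position at a time in this way, and delete the intermediate pairs.
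\end{proof}

\subsection{Derivations}

It is convenient to build paths in a calculus that tolerates zeros and needs no pivots.

\begin{definition}[Derivations]
A \emph{derivation} from a scheme $S$ acts on a list of triples, written $a\ot b\ot c$, whose factors may be zero. It keeps a set of \emph{known} vectors for each position. Initially the list is $S$, and the known vectors are $0$ and the factors of $S$. A step does one of the following.
\begin{itemize}
\item \emph{Learn} the sum of two known vectors.
\item \emph{Split} a triple with a factor $u+v$, where $u$ and $v$ are known, into two triples with $u$ and $v$ in its place.
\item \emph{Merge} two triples by the inverse operation, learning $u+v$.
\item \emph{Insert} or \emph{discard} a triple of known vectors, one of which is zero.
\end{itemize}
\end{definition}

A sum of $j\ge1$ known vectors can be split into its terms in $O(j)$ steps, by first learning the partial sums. The number of merges and discards is at most $|S|$ plus the number of splits and insertions, so we do not count them separately.

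\begin{lemma}\label{lem:simulate}
If a derivation of length $L$ leads from $S$ to a scheme $S'$, then $\dist(S,S')=O(L)$ and $\dist(S',S)=O(L+d|S|)$.
\end{lemma}

\begin{proof}
The steps mention $O(L)$ nonzero vectors. Each is a factor of $S$ or the sum of two earlier ones. Using Lemma~\ref{lem:pair}, add to $S$ a \emph{library} with one pair for each of them, holding that vector in the appropriate position.

Now follow the derivation, ignoring triples with a zero factor. Consider a split or merge along $u$ and $v$. It has no effect if $u$, $v$, or one of the other two factors is zero. Otherwise, if $u=v$, it adds or deletes a pair. In the remaining case a split is a plus with its pivot in the library, and a merge is a flip. Each step thus costs $O(1)$ edges. At the end we delete the library.

From $S'$, each factor of $S$ is a sum of at most $d$ linearly independent factors of $S'$. The library can therefore be built with $O(L+d|S|)$ edges, after which we follow the derivation backwards.
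\end{proof}

\section{Lower Bound Proof}\label{sec:lower}

This section shows that descent without reduction edges can be slow.

\begin{theorem}[Slow descent]\label{thm:lower}
Let $n\ge3$ and $r\ge8R(n)$. There is a scheme $S$ of rank at most $r$ with the following properties.
\begin{enumerate}
\item[(a)] Some path of $O(r)$ flips, pluses, and reductions leads from $S$ to a scheme of rank $R(n)$.
\item[(b)] Every path of flips and pluses from $S$ to a scheme of rank at most $r/4$ has length greater than $rn^2/(200\log r)$.
\end{enumerate}
In particular, $D(n,r)>rn^2/(200\log r)$.
\end{theorem}

By Strassen's bound $R(n)=O(n^{2.81})$, the theorem applies to $r=n^3$ for all large $n$.

We choose $S$ at random. Fix a scheme $S_0$ of rank $R(n)$ and a nonzero linear form $\varphi$ on $V$. Let $g$ be the largest even integer with $gd\le7r/8$, and put $J=gd$. Since $d\le r/8$, we have $J\ge5r/8$. Fix any $a_1,\dots,a_g\in V$ with $\varphi(a_i)=1$ and $\sum_ia_i=0$. For each $i$ independently, choose a uniformly random ordered basis $b_{i1},\dots,b_{id}$ of $V$. Let $c_{i1},\dots,c_{id}$ be its dual basis, so that
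\[
\sum_jb_{ij}\ot c_{ij}=\sum_ke_k\ot e_k .
\]
The $J$ summands $a_i\ot b_{ij}\ot c_{ij}$ then sum to zero. Adding them to $S_0$ gives a scheme $S$ of rank at most $r$.

\begin{lemma}\label{lem:reductions}
For every choice of the bases, $O(r)$ flips, pluses, and reductions lead from $S$ to $S_0$.
\end{lemma}

\begin{proof}
For each $i\ge2$ we exchange the basis of group $i$ for that of group $1$, one vector at a time. Suppose the current basis contains $b_{11},\dots,b_{1,j-1}$ but not $b_{1j}$. The expansion of $b_{1j}$ in this basis involves some vector $b$ outside $\{b_{11},\dots,b_{1,j-1}\}$. Add a pair $a_i\ot b_{1j}\ot c_{1j}$. Since $b$ is a sum of $b_{1j}$ and other basis vectors, a reduction using one of the new copies deletes the summand containing $b$. Merge the two copies if both survive.

The group still sums to $a_i\ot\sum_ke_k\ot e_k$, so it again consists of a basis and its dual. After $O(J)$ edges, all groups have the same bases. For each $j$, the summands $a_i\ot b_{1j}\ot c_{1j}$ now merge to nothing in fewer than $g$ flips.
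\end{proof}

For the lower bound, number the summands of $S$, and give each summand created by a plus the next unused number. The \emph{program} of a path records, for each edge, its kind and position, the ordered numbers of its two summands, and which newly formed factors vanish.

The program expresses every factor along the path as a sum of initial factors from the same position. Each flip asserts that two such sums are equal, and each deletion asserts that one is zero. A program therefore imposes three homogeneous linear systems, on the initial $A$-, $B$-, and $C$-factors respectively.

We can also solve these systems in scalars. Let $X\subseteq\F_2^J$ consist of those $x$ that solve the $B$-system when the entries of $x$ are assigned to the $J$ random summands and $0$ is assigned to the summands of $S_0$. Define $Y$ from the $C$-system in the same way. The subspaces $X$ and $Y$ depend only on the program.

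\begin{lemma}\label{lem:codim}
Suppose that, for some choice of the bases, a program describes a path from $S$ to a scheme of rank $r'$. Then $\operatorname{codim}X+\operatorname{codim}Y\ge J-r'$.
\end{lemma}

\begin{proof}
Take $x\in X$ and $y\in Y$, and run the program on triples of scalars. Replace each initial $A$-factor by its image under $\varphi$, and replace the other factors by the assignments given by $x$ and $y$. All three systems are satisfied, so every step preserves the sum of the products of the triples. This sum starts as $\sum_{k=1}^Jx_ky_k$. It ends as a sum of at most $r'$ products of a linear form in $x$ and a linear form in $y$. Hence the standard bilinear form has rank at most $r'$ on $X\times Y$. That rank is at least $J-\operatorname{codim}X-\operatorname{codim}Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (a) is Lemma~\ref{lem:reductions}. For (b), fix a program that reaches rank at most $r/4$ for some choice of the bases. By Lemma~\ref{lem:codim}, one of $X$ and $Y$ has codimension at least $3r/16$. The dual bases are also independent and uniform, so we may assume it is $X$.

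If the $b_{ij}$ were independent uniform vectors, they would satisfy the $B$-system with probability at most $2^{-d\operatorname{codim}X}$. A random $d\times d$ matrix is invertible with probability greater than $1/4$. The program therefore describes a path from $S$ with probability at most
\[
4^g\,2^{-3rd/16}\le2^{2r/d-3rd/16}\le2^{-rd/8},
\]
where we used $d\ge9$.

Let $L=\lfloor rd/(200\log r)\rfloor\le r^2$. In a program of length at most $L$, each edge has at most $24(r+L)^2$ descriptions. So there are at most $(25(r+L)^2)^L\le r^{6L}<2^{rd/8}$ such programs. By the union bound, for some choice of the bases none of them leads from $S$ to rank at most $r/4$.
\end{proof}

\section{Upper Bound Proof}\label{sec:upper}

This section shows how close Theorem~\ref{thm:lower} is to the truth.

\begin{theorem}[Short paths]\label{thm:upper}
For every $\delta>0$ there is a $C$ such that, for all $n\ge2$ and $r\ge R(n)$,
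\[
D(n,r)=\begin{cases}
O(rn^{3.46})&\text{always},\\
O(rn^{3.28})&\text{if }r\ge n^3,\\
O_\delta(rn^{3+\delta})&\text{if }r\ge n^C,\\
O_\delta(rn^{2+\delta})&\text{if }r\ge2^{(\log n)^C}.
\end{cases}
\]
Consequently $D(n,r)=rn^{2+o(1)}$ whenever $\log r$ grows faster than every power of $\log n$ and is $n^{o(1)}$.
\end{theorem}

By Lemma~\ref{lem:simulate}, if every scheme of rank at most $r$ has a derivation of length at most $L$ to the standard scheme, then $D(n,r)=O(L+rd)$. Learning the matrix units takes $O(d^2)=O(rd)$ steps, so we treat them as known.

Say that $\mathcal Z\subseteq V$ has \emph{cost} at most $g$ if it is contained in a sequence consisting of $0,e_1,\dots,e_d$ and at most $g$ further vectors, each the sum of two earlier ones.

\begin{lemma}\label{lem:collect}
Suppose a derivation has reached a list of $m$ triples whose $B$-factors lie in a set of cost at most $g$. Then $O(d(m+g))$ further steps reach the standard scheme.
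\end{lemma}

\begin{proof}
Learn the sequence, omitting repeated entries. Split every $A$-factor into matrix units, which gives at most $md$ triples. For each $k$, go through the further vectors of the sequence in reverse order. At $z=z'+z''$, merge all triples that begin with $e_k\ot z$, and split the result along $z'$ and $z''$. This takes at most $dg$ splits in total. Finally, merge the triples that begin with the same $e_k\ot e_l$ and discard zeros. The list sums to $\M$ and has at most one triple for each $(k,l)$, so it is the standard scheme.
\end{proof}

Splitting each $B$-factor into matrix units gives $m\le rd$, and hence the routine bound $O(rn^4)$. To improve on it, we process summands in batches and split them further, in such a way that the pieces merge into far fewer than $rd$ triples.

\subsection{Polynomial Rank}

\begin{lemma}\label{lem:poly}
Let $t\ge2$, $N=t^2$, $1\le k\le N$, and $r\ge2^N$. Put $W=\sum_{j\le k/2}\binom Nj$ and $\beta=\lceil d/\binom Nk\rceil$. Then
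\[
D(n,r)\le rd\,(2^k+\beta W)\,2^{O(t\log t)}.
\]
\end{lemma}

\begin{proof}
Let $q=2^t$, and identify $\F_q^t$ with $\F_2^N$ by an $\F_2$-linear isomorphism. Choose $Q\subseteq\F_q$ of size $\lfloor q/t\rfloor$. Divide the scheme into batches $(a_p\ot b_p\ot c_p)_{p\in Q^t}$, padding the last with zero triples. There are at most $2r(2t)^t/2^N$ batches. We need one identity for the $A$-factors and one for the matrix units.

For each batch, let $f$ be the polynomial in $t$ variables, with coefficients in $\F_q^{n\times n}$ and individual degrees below $|Q|$, such that $f(p)=a_p$ on $Q^t$. Its total degree is at most $q-2$. Since $\sum_{\tau\in\F_q}\tau^j=0$ for $0\le j\le q-2$, the values of $f$ along any line sum to zero. Fix an $\F_2$-linear map $\pi\colon\F_q\to\F_2$ with $\pi(1)=1$, and define $a_p=\pi(f(p))$ entrywise for all $p\in\F_q^t$. This extends the given $A$-factors, and
\begin{equation}\label{eq:line}
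a_p=\sum_{\tau\in\F_q^\times}a_{p+\tau v}\qquad(p,v\in\F_q^t).
\end{equation}
Learning all the $a_p$ takes at most $d2^N$ steps per batch.

Next, divide the matrix units into $\beta$ blocks of size at most $\binom Nk$. Within a block, label the units as $e_\Lambda$ by distinct $k$-subsets $\Lambda\subseteq\{1,\dots,N\}$, and set
\[
Z(w)=\sum_\Lambda e_\Lambda\prod_{i\in\Lambda}w_i\qquad(w\in\F_2^N).
\]
Write $1_T$ for the indicator vector of $T$. Summing over a subcube in the directions $\Lambda$ annihilates every monomial of $Z$ except the one indexed by $\Lambda$. Hence
\begin{equation}\label{eq:cube}
e_\Lambda=\sum_{T\subseteq\Lambda}Z(w+1_T)\qquad(w\in\F_2^N).
\end{equation}
Evaluating one variable at a time produces all values of $Z$ with at most $N2^N$ additions. The values from all blocks thus have cost at most $\beta N2^N$, and we learn them once.

Now split each $b_p$ into matrix units. Split each resulting triple $a_p\ot e_\Lambda\ot c_p$ by~\eqref{eq:line} with $v=1_\Lambda$, and then split the term indexed by $\tau$ by~\eqref{eq:cube} with $w=\tau^{-1}p$. This takes $O(2^Ndq2^k)$ steps per batch and produces the triples
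\[
a_{p'}\ot Z(\tau^{-1}p+1_T)\ot c_p,\qquad p'=p+\tau1_\Lambda,\quad T\subseteq\Lambda.
\]
Fix a batch and a block. If $|T|\le k/2$, classify the triple by $(p,\tau,T)$, which determines its last two factors. Otherwise classify it by $(p',\tau,\Lambda\setminus T)$. This determines its first two factors, because
\[
\tau^{-1}p+1_T=\tau^{-1}p'+1_{\Lambda\setminus T}.
\]
There are at most $2^NqW$ classes of each kind, and each class merges into one triple. Over all batches and blocks, $O(r(2t)^tq\beta W)$ triples remain. Lemma~\ref{lem:collect} completes the derivation within the stated bound.
\end{proof}

\subsection{Quasipolynomial Rank}

Identity~\eqref{eq:cube} recovers $e_\Lambda$ from a short list of vectors attached to $w$ and a short list attached to $w+1_\Lambda$. This is the algebraic content of a linear two-server retrieval protocol. Much shorter lists are possible if the points lie in a space over $\F_3$.

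\begin{definition}[Retrieval systems]
A \emph{retrieval system} of dimension $s$ and width $K$ consists of nonzero vectors $v_1,\dots,v_d\in\F_3^s$ and, for each $w\in\F_3^s$, a set $\mathcal Z(w)\subseteq V$ of at most $K$ vectors. We require that $e_l$ lie in the span of $\mathcal Z(w)\cup\mathcal Z(w+v_l)$ for all $w$ and $l$.
\end{definition}

Identity~\eqref{eq:line} used a space of characteristic two. The next lemma replaces it by aggregation along a tree, at the price of larger batches.

\begin{lemma}\label{lem:tree}
Suppose there is a retrieval system of dimension $s$ and width $K$. Let $t=\lceil\log_3d\rceil$. Then $D(n,r)=O(rdKt)$ for $r\ge3^{st}$.
\end{lemma}

\begin{proof}
The union of the sets $\mathcal Z(w)$ has cost at most $3^sKd$. This is $O(rK)$, since $r\ge3^{s+t-1}$. Learn these vectors.

Let $P=(\F_3^s)^t$, with points $p=(p_1,\dots,p_t)$. Divide the scheme into at most $2r/|P|$ batches $(a_p\ot b_p\ot c_p)_{p\in P}$, again padding with zero triples. Turn each triple into the $d$ triples $a_p\ot e_l\ot c_{p,l}$, where $c_{p,l}=c_p$ if $e_l$ occurs in $b_p$ and $c_{p,l}=0$ otherwise.

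Fix a batch, an index $l$, and a coset of $(\F_3v_l)^t$ in $P$. Arrange the $3^t$ points of the coset as the leaves of a ternary tree, whose nodes at depth $i$ are the classes of points that agree in $p_1,\dots,p_i$. For each node $\nu$, learn
\[
a_\nu=\sum_{p\in\nu}a_p,\qquad c_\nu=\sum_{p\in\nu}c_{p,l}.
\]
Work upward from the leaves. Suppose the list contains $a_\mu\ot e_l\ot c_\mu$ for the three children $\mu$ of $\nu$. By inserting and splitting zero triples, add two copies of each of the six \emph{cross triples} $a_\mu\ot e_l\ot c_{\mu'}$, where $\mu\ne\mu'$ are children of $\nu$. One copy of each, together with the three given triples, merges into $a_\nu\ot e_l\ot c_\nu$. After $O(3^t)$ steps we are left with one root triple and one copy of each cross triple.

Consider a cross triple with $\mu,\mu'$ at depth $i$. The points of $\mu$ share an $i$th coordinate $w$, and those of $\mu'$ share an $i$th coordinate $w'=w\pm v_l$. We can therefore split $e_l$ into at most $K$ vectors from $\mathcal Z(w)$ and at most $K$ from $\mathcal Z(w')$. In the triples of the first kind, split $a_\mu$ into its terms. In those of the second kind, split $c_{\mu'}$ into its terms and discard zeros. Every resulting triple has one of the forms
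\[
a_p\ot z\ot{*}\qquad\text{or}\qquad{*}\ot z\ot c_p,\qquad\text{with }z\in\mathcal Z(p_i).
\]
This takes $O(K|\mu|)$ steps per cross triple, and so $O(Kt3^t)$ per tree. A batch has $d|P|/3^t\le|P|$ trees and takes $O(|P|dKt)$ steps.

Within a batch, merge the triples of each form that have the same $(p,i,z)$, over all $l$. At most $2|P|tK$ triples remain, along with at most $|P|$ roots. The whole list now has $O(rKt)$ triples, whose $B$-factors lie in a set of cost $O(rK)$. Apply Lemma~\ref{lem:collect}.
\end{proof}

Below, $H$ denotes the binary entropy function.

\begin{lemma}\label{lem:mv}
For every fixed $\varepsilon>0$ there is a retrieval system of width $O(d^\varepsilon)$ and dimension $(\log d)^{O(1)}$.
\end{lemma}

\begin{proof}
Let $h=\lceil\log d\rceil$. Label the matrix units as $e_x$ by distinct strings $x\in\{0,1\}^h$, and let $\Delta(x,y)$ be Hamming distance. If $m$ is a power of a prime $p\in\{2,3\}$, then
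\[
\sum_{j<m}(-1)^j\binom\Delta j\equiv[\,m\mid\Delta\,]\pmod p,
\]
where brackets denote an indicator. For $\Delta=0$ this is clear. For $\Delta\ge1$ the sum is $(-1)^{m-1}\binom{\Delta-1}{m-1}$, and Lucas' theorem applies. For fixed $y$, the number $\binom{\Delta(x,y)}j$ is an elementary symmetric polynomial in the indicators $[x_i\ne y_i]$. So $[\,m\mid\Delta(x,y)\,]$ is a multilinear polynomial in $x$ over $\F_p$ of degree less than $m$.

Fix a power of three $\lambda\ge9$ with $H(2/\lambda)\le\varepsilon$. Let $\alpha$ be the least power of two with $\alpha\lambda>h$, so that $\alpha-1\le2h/\lambda$. Let $u_x\in\F_3^s$ list the values at $x$ of the multilinear monomials of degree less than $\lambda$. Then $s\le(h+1)^\lambda$, and there are vectors $v_y$ with
\[
\langle u_x,v_y\rangle=[\,\lambda\mid\Delta(x,y)\,].
\]
Taking $x=y$ shows that $v_y\ne0$.

Let $\zeta\in\F_4$ have order three. For each multilinear monomial $f$ of degree less than $\alpha$, put
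\[
Z_f(w)=\sum_xf(x)\,\zeta^{\langle u_x,w\rangle}e_x\in V\oplus\zeta V.
\]
Let $\mathcal Z(w)$ consist of the two components of each $Z_f(w)$. The width is at most $2\cdot2^{hH(2/\lambda)}=O(d^\varepsilon)$. Since $\alpha$ and $\lambda$ both divide $\Delta(x,y)$ only when $x=y$,
\[
\sum_x[\,\alpha\mid\Delta(x,y)\,]\bigl(\zeta^{\langle u_x,w\rangle}+\zeta^{\langle u_x,w+v_y\rangle}\bigr)e_x=(1+\zeta)\,\zeta^{\langle u_y,w\rangle}e_y .
\]
The left side is a sum of vectors $Z_f(w)$ and $Z_f(w+v_y)$. At least one component of the right side equals $e_y$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For bounded $n$ the routine bound $O(rn^4)$ suffices, so let $n$ be large. Fix $\rho\ge2$ and $0<\kappa\le1/2$, and suppose $r\ge n^\rho$. Apply Lemma~\ref{lem:poly} with $t=\lfloor\sqrt{\rho\log n}\rfloor$ and $k=\lfloor\kappa N\rfloor$. Then $2^{O(t\log t)}=n^{o(1)}$ and $\binom Nk=n^{\rho H(\kappa)+o(1)}$. Since $\kappa\le H(\kappa/2)$, both $W$ and $2^k$ are at most $n^{\rho H(\kappa/2)}$. Hence
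\[
D(n,r)\le rn^{2+\theta+o(1)},\qquad\theta=\rho H(\kappa/2)+\max\{0,\,2-\rho H(\kappa)\}.
\]
Since $r\ge n^2$, we may always take $(\rho,\kappa)=(2,0.3)$, which gives $\theta<1.458$. The choice $(3,0.174)$ gives $\theta<1.2795$. Choosing $\kappa$ with $H(\kappa)=2/\rho$ gives $\theta=2H(\kappa/2)/H(\kappa)$, which tends to $1$ as $\rho\to\infty$. This proves the first three bounds.

The fourth follows from Lemmas~\ref{lem:tree} and~\ref{lem:mv} with $\varepsilon=\delta/4$. Combining it with Theorem~\ref{thm:lower} gives the last assertion.
\end{proof}

\section{Generalized Flips}\label{sec:generalized}

We first determine the cost of one generalized flip, and then show how much these moves shorten paths between arbitrary schemes.

\subsection{Realizing One Generalized Flip}

Call a generalized flip on the summands $a\ot b_i\ot c_i$ \emph{optimal} if the number of surviving summands equals the matrix rank of $\sum_ib_i\ot c_i$. This is the least number possible \cite[Theorem~B.1]{medley}. If the $b_i$ are independent and so are the $c_i$, every generalized flip is optimal.

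\begin{theorem}[Length of a generalized flip]\label{thm:single}
Let $N\ge2$.
\begin{enumerate}
\item[(a)] Every generalized flip on $N$ summands is realized by $O(N^2/\log N)$ flips and pluses.
\item[(b)] Every optimal one is realized by $O(N^2/\log N)$ flips.
\item[(c)] If $N\le n^2$, some optimal one, in a scheme of rank $n^3+2N$, requires $\Omega(N^2/\log n)$ flips and pluses.
\item[(d)] For $n=2$, some generalized flip on three summands is realized by no path of flips.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $G$ as a product of $O(N^2/\log N)$ transvections~\cite{pmh}. Each acts on two triples by the formula for a flip, possibly with zero factors. In a derivation this takes three steps: learn $b+b'$, split $b'$ into $b$ and $b+b'$, and merge. Apply Lemma~\ref{lem:simulate}.

(b) A flip adds one $B$-factor to another and may delete summands. We run the block elimination of~\cite{pmh} adaptively, so that deletions do no harm. Choose at most $N$ coordinates on the span of the $b_i$, and divide them into blocks of size at most $\ell=\lceil\frac12\log N\rceil$, using at most $\lceil N/\ell\rceil$ blocks. All $N$ summands start out \emph{active}.

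Treat the blocks in turn. While two active $B$-factors have the same nonzero restriction to the block, add one to the other. After at most $N$ flips, fewer than $2^\ell$ active $B$-factors are nonzero on the block. Now take its coordinates one at a time. While two active $B$-factors have a $1$ there, add one to the other. If one such summand remains, make it inactive. This takes at most $\ell2^\ell=O(N)$ further flips.

After $O(N^2/\log N)$ flips in all, no active summand remains. The surviving $B$-factors are in echelon form, hence independent. Repeat the procedure on the $C$-factors; flips and deletions keep the $B$-factors independent. We now have a rank factorization of $\sum_ib_i\ot c_i$, and the target is another one. The two differ by an invertible matrix, which we write as a product of $O(N^2/\log N)$ transvections. Each of these is a flip, and by independence no factor vanishes.

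(c) Add the pairs $e_1\ot e_i\ot e_i$, for $1\le i\le N$, to the standard scheme. Generalized flips on one summand from each pair produce $|\mathrm{GL}_N(\F_2)|/N!=2^{\Omega(N^2)}$ distinct schemes. Paths of length at most $L\le n^4$ reach only $n^{O(L)}$ schemes.

(d) Strassen's scheme has no repeated factor in any position. In its usual form, one summand is $a\ot b\ot E_{11}$, and none of
\[
x=E_{12},\qquad y=E_{21},\qquad z=E_{11}+E_{12}+E_{21}
\]
is a $C$-factor. Replace that summand by $a\ot b\ot x$, $a\ot b\ot y$, and $a\ot b\ot z$. Every flip of the resulting scheme involves two of these three summands, and so lowers the rank. The substitution $(x,y,z)\mapsto(x+y,y+z,y)$ is invertible and preserves $x+y+z$. The corresponding generalized flip therefore fixes the $B$-factors $(b,b,b)$ and gives a different scheme of rank nine. Flips never raise the rank, so they cannot reach it.
\end{proof}

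\subsection{Distances with Generalized Flips}

\begin{theorem}[Short paths with generalized flips]\label{thm:general}
For $r\ge R(n)$,
\[
r-R(n)-1\le D^*(n,r)=O(r+n^2\sqrt r).
\]
In particular, $D^*(n,r)=\Theta(r)$ for $r\ge n^4$.
\end{theorem}

Call a group of summands with a common factor \emph{full} if its factors span $V$ in each of the other two positions.

\begin{lemma}\label{lem:full}
Two full groups of the same size and sum, with the same common factor in the same position, differ by one generalized flip.
\end{lemma}

\begin{proof}
Let the groups be given by $d\times N$ matrices $(B,C)$ and $(B',C')$ of rank $d$, with $BC^{\mathsf T}=B'C'^{\mathsf T}=T$. Fix a complement $U$ of $\im T$ in $V$. Then
\[
\F_2^N=\im C^{\mathsf T}\oplus\widetilde U\oplus K,
\]
where $B$ maps $\widetilde U$ isomorphically onto $U$, and $K$ is a complement of $\im C^{\mathsf T}\cap\ker B$ in $\ker B$. Decompose $\F_2^N$ likewise for $(B',C')$. Counting dimensions gives $\dim K'=\dim K$. Let $G$ send $C'^{\mathsf T}v$ to $C^{\mathsf T}v$, send the lift in $\widetilde U'$ of each $u\in U$ to its lift in $\widetilde U$, and send $K'$ isomorphically onto $K$. Then $G$ is invertible, $BG=B'$, and $CG^{-\mathsf T}=C'$.
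\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Adding pairs to an optimal scheme gives a scheme of rank $r-1$ or $r$, and no edge raises the rank by more than one. This proves the lower bound.

For the upper bound, let $S$ and $S'$ have rank at most $r$. Choose bases $(x_k)$, $(y_k)$, and $(z_k)$ of $V$ among the $A$-, $B$-, and $C$-factors of $S$. With $O(d)$ edges, add two \emph{hubs}: the $d$ pairs $x_k\ot y_k\ot z_1$, and the $d$ pairs $x_1\ot y_k\ot z_k$.

Apply Lemma~\ref{lem:full} to the first hub together with any other pairs having $C$-factor $z_1$. One generalized flip replaces those pairs by equally many arbitrary pairs with $C$-factor $z_1$, and leaves the hub intact. The second hub does the same for pairs with $A$-factor $x_1$. We can thus make any nonzero vector occur in any position with $O(1)$ edges. By Lemma~\ref{lem:pair}, an arbitrary pair can then be added with $O(1)$ edges.

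Following~\cite{medley}, add a pair for each summand of $S'$. It remains to remove the multiset $S\uplus S'=\{a_i\ot b_i\ot c_i\}_i$, which has at most $2r$ summands and sums to zero.

A \emph{register} at $y_l$ is a full group of $6d$ summands with $B$-factor $y_l$. Its \emph{value} is the sum of $a\ot c$ over its summands $a\ot y_l\ot c$. Every value can be written as $\sum_kx_k\ot w_k$, and every $w_k$ is a sum of two nonzero vectors. By Lemma~\ref{lem:full}, one generalized flip therefore rewrites any register as
\begin{itemize}
\item the $d$ pairs $x_k\ot y_l\ot z_k$, which keep it full;
\item $2d$ summands that carry its value; and
\item $d$ \emph{free} pairs, whose nonzero $A$- and $C$-factors we may prescribe.
\end{itemize}
A register of value zero can instead be rewritten as the pairs $x_k\ot y_l\ot z_1$ and $x_1\ot y_l\ot z_k$ for all $k$, together with $d$ more pairs $x_1\ot y_l\ot z_1$. The hubs then move it to any other $y_{l'}$ with two more edges.

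Let $s=\min\{d,\lceil\sqrt r\rceil\}$, and create $s$ registers of value zero with $O(sd)$ edges. Divide the basis $(y_l)$ into $\lceil d/s\rceil$ blocks of size at most $s$. For each block in turn, move a register to each of its vectors, and go through the summands still to be removed in batches of $d$, the last possibly smaller.

For a batch, first rewrite each of these registers to contain a free pair $a_i\ot y_l\ot c_i^*$ for every $i$ in the batch, where $c_i^*\notin\{0,c_i\}$. Let $\Lambda_i$ index the vectors of the block that occur in the expansion of $b_i$. One generalized flip on the common factor $a_i$ replaces $a_i\ot b_i\ot c_i$, and one copy of $a_i\ot y_l\ot c_i^*$ for each $l\in\Lambda_i$, by
\[
a_i\ot\Bigl(b_i+\sum_{l\in\Lambda_i}y_l\Bigr)\ot c_i\qquad\text{and}\qquad a_i\ot y_l\ot(c_i^*+c_i)\quad(l\in\Lambda_i).
\]
This clears the block from $b_i$ and adds $a_i\ot c_i$ to the values of the registers indexed by $\Lambda_i$. No register loses a summand.

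After the last batch, the value of the register at $y_l$ is the coefficient of $y_l$ in the original sum $\sum_ia_i\ot b_i\ot c_i$. That is zero, so the registers can move to the next block. Since $s\le d\le r$, each block takes $O(r)$ edges.

After the last block, every $b_i$ has become zero and its summand is gone. Rewrite the registers as pairs, and delete them and the hubs. This leaves $S'$. The total length is $O(sd+r\lceil d/s\rceil)=O(r+d\sqrt r)$.
\end{proof}

\section{Conclusion}

Reduction edges are not needed for connectivity over $\F_2$, but without them a descent from rank $r\ge8R(n)$ can take $\Omega(rn^2/\log r)$ steps instead of $O(r)$. At quasipolynomial rank, retrieval protocols show that this is the largest possible distance up to a factor $n^\delta$. Generalized flips also leave reachability unchanged while changing distances. One of them can stand for $\Theta(n^4/\log n)$ ordinary moves, and together they make the largest distance linear in $r$ once $r\ge n^4$.

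\section{Future Work}

Three questions remain. First, the exponent of $D(n,n^3)$ lies between $5$ and $6.28$, and we have not determined it. Second, one would like the bound $O(rn^{2+\delta})$ at polynomial rank. Recent improvements in private information retrieval~\cite{psm} may help, but the logarithmic number of copies in Lemma~\ref{lem:tree} would also have to be avoided. Third, the scheme of Theorem~\ref{thm:lower} is built for the purpose. We do not know whether walks from the standard scheme typically meet schemes whose shortest descents are comparably long.

\end{document}
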